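\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Assumption}[Def]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\al}{\alpha}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\D}{\Delta}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\PIC}{\mathrm{PIC}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\LR}{\mathrm{LR}}
\DeclareMathOperator{\Tr}{Trace}
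\DeclareMathOperator{\supp}{supp}

\title[Phase transition for misspecified jump diffusions]
{A phase transition in likelihood inference and predictive model selection
for misspecified jump diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the genuine likelihood of a $d$-dimensional jump diffusion model fitted to high-frequency samples, when the drift, the diffusion coefficient and the jump distribution may all be misspecified. Let $r$ be the largest factor by which the true local variance exceeds the fitted one. For jump densities that are positive at the origin, we prove that the maximum likelihood estimator of the jump intensity is consistent if $r<1+d/2$ and diverges at an explicit polynomial rate if $r>1+d/2$. In the second phase, the expected log-likelihood ranks jump distributions by their height at the origin, and the threshold-based predictive information criterion can choose the worse predictor with probability tending to one. We give an explicit correction that is valid in both phases. These results need no balance condition on the sampling step. We also find the sharp boundaries for false detection of jumps by AIC and BIC, and for the central limit theorem for the intensity.
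\end{abstract}

\maketitle

\section{Introduction}

Consider a sample $\mathbf X_n=\{X_{t_k}\}_{k=0}^n$, with $t_k=kh_n$ and $h_n\to0$, from the $d$-dimensional process
\begin{equation}\label{true}
dX_t=A_t\,dt+B_t\,dw_t+dJ_t .
\end{equation}
Here $w$ is a standard Wiener process, and $J$ is a compound Poisson process with L\'evy measure $\nu_0$ and intensity $\lam_0=\nu_0(\R^d)\ge0$. The coefficients may be functions of $X_t$ or may depend on unobserved factors. The horizon $T_n=nh_n$ is either fixed or tends to infinity. To this sample we fit the model
\begin{equation}\label{model}
dX_t=a(X_t,\theta)\,dt+b(X_t,\sig)\,dw_t+dJ^{\lam,\mu}_t ,
\end{equation}
where $J^{\lam,\mu}$ is compound Poisson with intensity $\lam\in[0,\infty)$ and jump density $F_\mu$. No part of \eqref{model} has to be correct. Put $\al=(\theta,\sig)$ and $\vt=(\al,\lam,\mu)$, and let $q_t(x,y;\vt)$ be the transition density of \eqref{model}. Our objects are the genuine log-likelihood and Akaike's target \cite{Aka74},
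\[
l_n(\vt)=l_n(\mathbf X_n,\vt)=\sum_{k=1}^n\log q_{h_n}(X_{t_{k-1}},X_{t_k};\vt),
\qquad
\EL(\vt)=E_{\mathbf Z_n}[l_n(\mathbf Z_n,\vt)],
\]
where $\mathbf Z_n$ is an independent copy of the sample.

Extending the work \cite{Uch10} on diffusions, Uehara \cite{Ueh25} derived a predictive information criterion (PIC) for $\EL$ from the threshold quasi-likelihood of \cite{ShiYos06,OgiYos11}. His proof, like that of local asymptotic normality in \cite{OgiUeh23}, shows that the genuine transition density may be replaced by a thresholded one. It assumes that every candidate contains the truth and that $n^{-3/5}\lesssim h_n\lesssim n^{-4/7}$. Misspecified candidates are compared with correct ones in \cite[Remark 2.19]{Ueh25} and \cite{KusUch26}, and quasi-likelihood estimation of misspecified diffusions without jumps is treated in \cite{UchYos11}. These works do not describe $l_n$ or $\EL$ for a jump model when no candidate has the right diffusion coefficient, which is the usual situation in applications.

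One might expect a wrong diffusion coefficient to be harmless for the jump part. Jumps have size of order one and continuous increments have size of order $\sqrt{h_n}$, and in the correctly specified case the likelihood separates the two perfectly \cite{Ait04}. We show that this is true only up to a sharp threshold. Let $r$ be the largest factor by which the true local variance exceeds the best fitted one; see \eqref{defr}. When $F_\mu(0)>0$, our results are as follows.
\begin{enumerate}
\item If $r<1+d/2$, the maximum likelihood estimator (MLE) of $\lam$ is consistent. If $r>1+d/2$, it equals $h_n^{-1+d/(2(r-1))+o_p(1)}$, and the fitted jump density maximizes $F_\mu(0)$ in the limit, whatever the true jumps are (Theorem \ref{phase}). Densities that vanish at the origin raise the threshold, but by at most one.
\item PIC and $\EL$ compare jump distributions in the same way, to first order, if $r<1+d/2$. If $r>1+d/2$, PIC misses the leading term of the comparison. One explicit additional term repairs it in both phases (Theorem \ref{pic}).
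\item Let $n=h_n^{-\beta+o(1)}$. AIC and BIC start to find jumps in continuous data at $r=1+d/(2\beta)$ (Theorem \ref{false}). For $\beta<3$, the central limit theorem for the MLE of $\lam$ breaks down at $r=(d+2)/(\beta+1)$ (Theorem \ref{rate}).
\end{enumerate}

The mechanism is the following. Put $\ep=\lam h_n$. The model attributes an increment to a jump once its Gaussian density falls below $\ep F_\mu(0)$. A continuous increment does so with probability about $(\ep h_n^{d/2})^{1/r}$, and we then call it a \emph{phantom jump}. The likelihood equation sets $\ep$ equal to the fraction of increments attributed to jumps, so that
\[
\ep\approx\lam_0h_n+(\ep h_n^{d/2})^{1/r}.
\]
For $r>1+d/2$ the second term dominates. The phantom jumps then raise $\ep$, which produces more of them.

The closest earlier result known to us concerns truncated realized variance. For $d=1$ and bounded $\lam$, the implicit cutoff above is the threshold $\sqrt{3\sig^2h_n\log(1/h_n)}$ that Figueroa-L\'opez and Nisen \cite{FigNis13} found to minimize misclassification. It is noted in \cite[Remark 2.6]{FigLiNis20} that the truncated variance keeps its asymptotic bias and variance when $\sig^2$ in this threshold is replaced by more than $2/3$ of its value. This is the same constant as our $3/2$, although those papers do not study the likelihood. That bursts of volatility can be mistaken for jumps is documented in \cite{ChrOomPod14}. Our counting of moderate deviations is in the spirit of sparse mixture detection \cite{CaiJenJin11}; see \cite{BatMcCXia24} for the MLE of a mixing weight at the boundary under a correct null distribution.

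Section \ref{Main} contains the assumptions and the theorems. Section \ref{Examples} evaluates the thresholds in three examples, and Section \ref{Appendix} gives the proofs.

\section{Main result}\label{Main}

We use the following notation.
\begin{itemize}
\item $h=h_n$, $T=T_n$, $\ell=\log(1/h)$, $\D_kX=X_{t_k}-X_{t_{k-1}}$ and $S=bb^\top$. The process $N$ counts the jumps of $J$, and $X^c=X-J$.
\item $\phi(z;\Sigma)$ is the $N(0,\Sigma)$ density and $\phi_t(z)=\phi(z;tI_d)$. The operator norm is $\|\cdot\|$. For a measure $\nu$ we write $\nu[f]=\int f\,d\nu$.
\item $Z_n=h^{c+o_p(1)}$ means that $Z_n>0$ with probability tending to one and $\log Z_n/\log h\cip c$. Convergence ``on an event'' is convergence in probability restricted to that event.
\item $C$ is a positive constant whose value may change, and $O(h^\infty)$ means $O(h^K)$ for every $K$.
\end{itemize}

\subsection{Assumptions}

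\begin{Assumption}[Data]\label{data}
The pair $(w,J)$ is a L\'evy process relative to a filtration $(\mathcal F_t)$, $A$ is progressively measurable, and $B$ is an adapted c\`adl\`ag $d\times d$ matrix process. There is $\delta\in(0,1/2]$ such that, for every $m\ge1$,
\[
\nu_0[|z|^m]+\sup_tE\big[|A_t|^m+\|B_t\|^m\big]
+\sup_{s\ge0,\ 0<t\le1}t^{-m\delta}E\big[\|B_{s+t}-B_s\|^m1_{\{N_{s+t}=N_s\}}\big]<\infty .
\]
\end{Assumption}

\begin{Assumption}[Sampling]\label{sampling}
We have $h\to0$, and one of the following holds.
\begin{itemize}
\item[(F)] $T$ is fixed. In this case we put $\Pi=T^{-1}\int_0^T\delta_{(X_t,B_t)}dt$ and $\nu=T^{-1}\sum_{t\le T:\,\D N_t=1}\delta_{\D J_t}$.
\item[(E)] $T\to\infty$, and there is a nonrandom probability measure $\Pi$ such that $(X_t,B_t)\in\supp\Pi$ a.s.\ for each $t$ and $T^{-1}\int_0^Tf(X_t,B_t)dt\cip\Pi[f]$ for all bounded continuous $f$. In this case we put $\nu=\nu_0$.
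\end{itemize}
\end{Assumption}

We write $\lam_*=\nu(\R^d)$, which is $N_T/T$ in case (F) and $\lam_0$ in case (E). We also put $\beta=\liminf_n(\log n)/\ell\in[1,\infty]$.

\begin{Assumption}[Coefficients]\label{coef}
The parameters $\theta$ and $\sig$ range over compact metric spaces $\Theta_\theta$ and $\Theta_\sig$. The functions $a$ and $b$ are bounded and Lipschitz in both arguments, and $b$ is symmetric with $b\ge C^{-1}I_d$.
\end{Assumption}

\begin{Assumption}[Jump distribution]\label{jump}
The parameter $\mu$ ranges over a compact metric space $\Theta_\mu$. For some $\gam\ge0$,
\[
F_\mu(z)=(|z|\wedge1)^\gam G_\mu(z),\qquad e^{-C(1+|z|^C)}\le G_\mu(z)\le C,
\]
where $(\mu,z)\mapsto G_\mu(z)$ is continuous.
\end{Assumption}

Define
\[
Y^1(\sig)=-\frac12\int\Big\{\Tr\big(S^{-1}(x,\sig)BB^\top\big)+\log\det S(x,\sig)\Big\}\Pi(dx,dB),
\qquad Y^2(\mu)=\nu[\log G_\mu].
\]

\begin{Assumption}[Identifiability]\label{ident}
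Almost surely, $Y^1$ has a unique maximizer $\sig_*$.
\end{Assumption}

Assumptions \ref{data}--\ref{ident} are in force throughout. Some comments are in order.
\begin{itemize}
\item The ergodic jump diffusions of \cite{Ueh25} satisfy Assumption \ref{data} and (E). Assumption \ref{data} also allows stochastic and rough volatility, leverage, and volatility that jumps together with $X$.
\item The step $h$ may tend to zero arbitrarily slowly.
\item Normal and Laplace families satisfy Assumption \ref{jump} with $\gam=0$. As in \cite{Ueh25}, the densities are uniformly bounded. The jump scale therefore cannot shrink to $\sqrt h$, and the failure described below is not the familiar degeneracy of normal mixtures.
\item Unlike \cite{Ueh25}, we take the drift and jump parameters to be separate, we require $F_\mu>0$ away from the origin, and we do not bound $\lam$.
\end{itemize}

\subsection{Quasi-likelihood analysis}

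Fix $\rho\in(0,1/2)$ and let $L_n=\{z:|z|\le h^\rho\}$. For $\gam=0$, the threshold quasi-likelihood of \cite{ShiYos06,OgiYos11} is $\HH_n(\vt)=\HH_{1,n}(\al)+\HH_{2,n}(\lam,\mu)$, where
\begin{align*}
\HH_{1,n}(\al)&=-\frac12\sum_{k=1}^n\Big\{\log\det S(X_{t_{k-1}},\sig)
+\frac1h\big|b^{-1}(X_{t_{k-1}},\sig)\big(\D_kX-ha(X_{t_{k-1}},\theta)\big)\big|^2\Big\}1_{L_n}(\D_kX),\\
\HH_{2,n}(\lam,\mu)&=\sum_{k=1}^n\log\big(\lam F_\mu(\D_kX)\big)1_{L_n^c}(\D_kX)-\lam T .
\end{align*}
Let $\tilde\vt_n=(\tilde\al_n,\tilde\lam_n,\tilde\mu_n)$ maximize $\HH_n$. For a model with $\dim\Theta$ parameters, the criterion of \cite{Ueh25} is
\[
\PIC=-2\HH_n(\tilde\vt_n)+2\dim\Theta .
\]
As anticipated in \cite[Remark 2.19]{Ueh25}, a wrong diffusion coefficient does not affect the limit of the jump part of $\tilde\vt_n$.

\begin{Prop}\label{qmle}
If $\gam=0$, then $\tilde\sig_n\cip\sig_*$, $\tilde\lam_n\cip\lam_*$ and $Y^2(\tilde\mu_n)\cip\max Y^2$.
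\end{Prop}

\subsection{Main result}

We measure the misspecification by
\begin{equation}\label{defr}
r=\sup_{(x,B)\in\supp\Pi}\big\|b^{-1}(x,\sig_*)B\big\|^2\in[0,\infty].
\end{equation}
This number is random in case (F). If $b$ has a free scale factor whose optimal value is interior, then $\Pi[\Tr(S^{-1}BB^\top)]=d$ at $\sig_*$. In that case $r\ge1$, with equality only for a correctly specified diffusion coefficient. Put
\begin{equation}\label{defkappa}
r_c=1+\frac{d+(\gam\wedge2)}2,\qquad
\kappa=\min\Big\{\frac{d+\gam}{2(r-1)_+},\ \frac d{2(r-2)_+}\Big\}\in[0,\infty],
\end{equation}
so that $\kappa<1$ exactly when $r>r_c$. Put also
\[
c_1(\mu)=G_\mu(0),\qquad c_2(\mu)=F_\mu*F_\mu(0).
\]
A maximizer $\hat\vt_n=(\hat\al_n,\hat\lam_n,\hat\mu_n)$ of $l_n$ exists with probability tending to one (see Section \ref{pfphase}). We take any measurable choice.

\begin{Thm}\label{phase}
We have $\hat\sig_n\cip\sig_*$, and the following hold.
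\begin{enumerate}
\item On $\{r<r_c\}$, $\hat\lam_n\cip\lam_*$ and $Y^2(\hat\mu_n)\cip\max Y^2$.
\item On $\{r>r_c\}$,
\[
\hat\lam_n=h^{-(1-\kappa)+o_p(1)}\cip\infty .
\]
Moreover, $c_1(\hat\mu_n)\cip\max c_1$ if $\gam=0$ or $r<2+d/\gam$, while $c_2(\hat\mu_n)\cip\max c_2$ if $\gam>0$ and $r>2+d/\gam$.
\end{enumerate}
The same conclusions hold for every estimator that maximizes $l_n$ up to $o(T)$. In case (E) they also hold for every nonrandom sequence that maximizes $\EL$ up to $o(T)$.
\end{Thm}

\begin{Rem}\label{noroot}
By the last assertion, the divergence is not overfitting: the Kullback--Leibler projection itself diverges. Taking a local maximizer does not help either. On $\{r>r_c\}$ we show that $T^{-1}\partial_\lam l_n(\vt_n)\cip+\infty$ whenever $\sig_n\cip\sig_*$ and $\lam_n$ has a limit in $(0,\infty)$. Hence, if $\lam_*>0$, the likelihood equation has no consistent root.
\end{Rem}

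\begin{Rem}
A jump density that vanishes at the origin raises $r_c$, but the gain stops at $\gam=2$. From then on, the likelihood explains a moderately large increment by two jumps that nearly cancel. This is the reason for the appearance of $F_\mu*F_\mu(0)$.
\end{Rem}

\begin{Rem}
Finitely many jump families with a common $\gam$ form one family by disjoint union. In case (E), Theorem \ref{phase} thus applies to the fit selected by AIC computed from $l_n$. For $\gam=0$ and $r>r_c$, this AIC selects a family with the largest value of $\max_\mu F_\mu(0)$, even if another family contains the true jump distribution.
\end{Rem}

We turn to PIC, with $\gam=0$. Define the corrected criterion
\begin{equation}\label{picplus}
\PIC^+=\PIC-2\sum_{k=1}^n\log\bigg(1+\frac{\tilde\lam_nhF_{\tilde\mu_n}(0)}{\phi\big(\D_kX;hS(X_{t_{k-1}},\tilde\sig_n)\big)}\bigg)1_{L_n}(\D_kX).
\end{equation}
The new term restores, below the threshold, the Bernoulli mixture of \cite{BalTor83}. It requires no further optimization.

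Consider two candidates $i=1,2$ with the same drift and diffusion families and different jump families. They share $\tilde\al_n$ and $\tilde\lam_n$. Let $\PIC_i$, $\PIC_i^+$ and $\EL_i$ be the values of $\PIC$, $\PIC^+$ and $\EL(\tilde\vt_n)$ for candidate $i$.

\begin{Thm}\label{pic}
Assume (E), $\gam=0$ and $\lam_0>0$. Suppose that $Y^2$ has a unique maximizer $\mu_i$ in the $i$-th family, and put $D=Y^2(\mu_1)-Y^2(\mu_2)$.
\begin{enumerate}
\item For every $r$, $(\PIC_2-\PIC_1)/(2T)\cip D$.
\item If $r<r_c$, then $(\EL_1-\EL_2)/T\cip D$ and $(\PIC_2^+-\PIC_1^+)/(2T)\cip D$.
\item If $r>r_c$ and $F_{\mu_1}(0)>F_{\mu_2}(0)$, then, whatever the sign of $D$,
\[
\frac{\EL_1-\EL_2}T=h^{-(1-r_c/r)+o_p(1)},\qquad
\frac{\PIC_2^+-\PIC_1^+}{2T}=h^{-(1-r_c/r)+o_p(1)} .
\]
\item In (3), suppose also that $r<\infty$, $\beta>1$, $\Theta_\sig$ is a subset of a Euclidean space, and the strong mixing coefficient of $(X,B)$ is integrable. Then
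\[
\frac{\PIC_2^+-\PIC_1^+}{2(\EL_1-\EL_2)}\cip1 .
\]
\end{enumerate}
\end{Thm}

Apart from ties, $\PIC^+$ therefore selects the better predictor in both phases. PIC always selects the jump family that is closer to the truth. For $r>r_c$ these two aims can conflict, as Example \ref{periodic} shows.

The last two theorems show that phantom jumps matter below $r_c$ when the horizon is long. Let $\LR_n=\sup_\vt l_n(\vt)-\sup_{\vt:\lam=0}l_n(\vt)$.

\begin{Thm}\label{false}
Suppose that $\nu_0=0$ and $n=h^{-\beta+o(1)}$ with $\beta<\infty$. Put
\[
r_\beta=1+\frac{d+(\gam\wedge2\beta)}{2\beta}.
\]
On $\{r<r_\beta\}$, $\LR_n\cip0$. On $\{r>r_\beta\}$, we have $\kappa<\beta$, and both $\LR_n$ and $T\hat\lam_n$ equal $n^{1-\kappa/\beta+o_p(1)}$. Consequently, with probability tending to one, AIC and BIC choose the model without jumps in the first case and the model with jumps in the second.
\end{Thm}

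\begin{Thm}\label{rate}
Assume (E), $\gam=0$, $\lam_0>0$, $1<r<r_c$, and $n=h^{-\beta+o(1)}$ with $\beta<3$. Suppose that $\nu_0$ has a bounded density and that $Y^2$ has a unique maximizer $\mu_*$. Suppose also that for each $s\in(0,1)$ there is $\eta>0$ such that
\begin{equation}\label{tail}
\nu_0\big[\underline F_\eta^{-s}\big]<\infty,\qquad
\underline F_\eta(z)=\inf\{F_\mu(\zeta):\operatorname{dist}(\mu,\mu_*)\le\eta,\ |\zeta-z|\le\eta\}.
\end{equation}
\begin{enumerate}
\item If $r<(d+2)/(\beta+1)$, then $\sqrt T(\hat\lam_n-\lam_0)\cil N(0,\lam_0)$.
\item If $r>(d+2)/(\beta+1)$, then $\hat\lam_n-\lam_0=h^{r_c/r-1+o_p(1)}$ and $\sqrt T(\hat\lam_n-\lam_0)\cip+\infty$.
\end{enumerate}
\end{Thm}

Condition \eqref{tail} holds for correctly specified normal or Laplace jumps.

\begin{Rem}
We do not treat values of $r$ that lie exactly on a boundary, and we do not identify the factors $h^{o_p(1)}$. Theorem \ref{pic} concerns the leading term in the comparison of jump families. It does not assert unbiasedness up to $o(1)$, and it does not cover selection of the drift.
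\end{Rem}

\section{Examples}\label{Examples}

In all three examples $d=1$ and $\gam=0$, so that $r_c=3/2$. The values below are computed from the theorems; no simulation is involved.

\begin{Ex}
Fit Merton's model \cite{Mer76}, with constant coefficients and normal jumps, on a fixed interval on which $B$ is continuous. On the event that $\bar c=T^{-1}\int_0^TB_t^2dt$ is an admissible value of $\sig^2$, we have $r=\max_tB_t^2/\bar c$. If the spot variance stays below $3/2$ times its average, the fitted number of jumps $T\hat\lam_n$ converges to the actual number $N_T$. If it exceeds this level anywhere, then
\[
T\hat\lam_n=n^{1-\frac1{2(r-1)}+o_p(1)}.
\]
The exponent is $1/2$ for $r=2$ and $3/4$ for $r=3$.
\end{Ex}

\begin{Ex}\label{periodic}
Let $dX_t=-X_tdt+\sqrt{1+c\cos t}\,dw_t+dJ_t$, with $X_0=0$, $0<c<1$ and standard normal jumps. Fit a constant diffusion coefficient, so that $\sig_*=1$ and $r=1+c$. Take $h=n^{-3/5}$, that is, $\beta=5/3$. With the normal jump family, the central limit theorem for $\hat\lam_n$ holds for $c<1/8$ and fails for $1/8<c<1/2$, and $\hat\lam_n$ diverges for $c>1/2$. If $J=0$ instead, AIC and BIC find jumps for $c>3/10$.

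Now let $c=3/4$ and compare the normal family with the Laplace family. The Laplace density closest to $N(0,1)$ has height $\sqrt{\pi/8}>1/\sqrt{2\pi}$ at the origin. PIC prefers the correct normal family by a margin of order $T=n^{14/35}$. The expected log-likelihood and $\PIC^+$ prefer the Laplace family by a margin $n^{17/35+o_p(1)}$.
\end{Ex}

\begin{Ex}
In the previous example, replace the volatility by the exponential of an independent stationary Gaussian Ornstein--Uhlenbeck process. Then $r=\infty$, however small the volatility of volatility is. Hence $\hat\lam_n=h^{-1+o_p(1)}$ for every candidate satisfying our assumptions.
\end{Ex}

\section{Appendix}\label{Appendix}

In the proofs we write
\[
z=y-x,\quad u=z/\sqrt h,\quad \ep=\lam h,\quad Q_\sig=\tfrac12|b^{-1}(x,\sig)u|^2,\quad g=\big((\sqrt h+|z|)\wedge1\big)^\gam .
\]
The letter $V$ denotes a function $C(1+|z|^C)$, with $C$ allowed to change. We put
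\[
\psi(\tau)=d/2+\min\{\tau+\gam/2,\ 2\tau\},\qquad\tau\ge0 .
\]
This function is concave, and $\psi(\tau)/\tau$ decreases strictly from $\infty$ to $1$. We have $r_c=\psi(1)$ and $r_\beta=\psi(\beta)/\beta$. For $1<r\le\infty$, $\kappa$ is the unique solution of $\psi(\kappa)/r=\kappa$.

\subsection{Estimates of the transition density}

Let $p_t(x,y)$ be the transition density of \eqref{model} with $\lam=0$, and let $p=p_h(x,y)$. We use two classical estimates for uniformly elliptic diffusions with bounded Lipschitz coefficients: Aronson's bounds \cite{Aro68} and the first-order parametrix estimate \cite[Chapter 1]{Fri64}. For $0<t\le1$ and all $x,y,\al$,
\begin{gather}
C^{-1}\phi_{t/C}(z)\le p_t(x,y)\le C\phi_{Ct}(z),\label{aronson}\\
|p_t(x,y)-\phi(z;tS(x,\sig))|\le C\sqrt t\,\phi_{Ct}(z).\label{parametrix}
\end{gather}
The parametrix series also shows that $p_t$ is continuous in $\al$. The next lemma is of a classical type, and we prove it to obtain the uniformity we need.

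\begin{Lem}\label{local}
For every $K>0$, $p/\phi(z;hS(x,\sig))\to1$ uniformly in $\al$, $x$ and $|u|^2\le K\ell$.
\end{Lem}

\begin{proof}
We suppress the parameters. Let $t=h^{11/10}$ and $s=h-t$. Let $U$ be the value at time $s$ of the diffusion started at $x$, and let $U'=x+b(x)w_s$. By Burkholder's inequality, $U-x$ and $U-U'$ are $O(\sqrt h)$ and $O(h)$, respectively, in every $L^m$. Thus the event $\{|U-U'|\le h^{9/10},\ |U-x|\le h^{2/5}\}$ has probability $1-O(h^\infty)$. On this event $|U-U'|/\sqrt t\le h^{1/3}$. By \eqref{parametrix} and the mean value theorem in the mean and covariance of the normal density,
\[
|p_t(U,y)-\phi(y-U';tS(x))|\le Ch^{1/3}\phi_{Ct}(y-U').
\]
Off the event, both densities are at most $Ct^{-d/2}$. Taking expectations gives
\[
|p-\phi(z;hS(x))|\le Ch^{1/3}\phi\big(z;sS(x)+CtI_d\big)+O(h^\infty).
\]
The covariance on the right lies between $(1\pm Ch^{1/10})hS(x)$. For $|u|^2\le K\ell$, the density on the right is therefore at most $C\phi(z;hS(x))$, and $\phi(z;hS(x))\ge h^C$.
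\end{proof}

As in \cite{OgiUeh23,Ueh25}, we expand in the number of jumps:
\begin{equation}\label{series}
q_h=e^{-\ep}(p+R),\qquad R=\sum_{i\ge1}\frac{\ep^i}{i!}\,p^{(i)} .
\end{equation}
Here $p^{(i)}$ is the average, over $0<s_1<\dots<s_i<h$, of
\begin{equation}\label{multi}
\int p_{s_1}(x,x_1)F_\mu(z_1)p_{s_2-s_1}(x_1+z_1,x_2)\cdots F_\mu(z_i)p_{h-s_i}(x_i+z_i,y)\prod_{j=1}^idx_jdz_j .
\end{equation}

\begin{Lem}\label{jumps}
The density $q_h$ is continuous in $\vt$. The following hold uniformly in $x$, $\al$ and $\mu$.
\begin{enumerate}
\item $p^{(i)}\le C$ for all $i\ge1$. For $\ep\le1$ and all $z$,
\begin{equation}\label{Rbound}
e^{-V}(\ep g+\ep^2)\le R\le C(\ep g+\ep^2).
\end{equation}
\item $p^{(1)}-F_\mu(z)\to0$ and $p^{(2)}-F_\mu*F_\mu(z)\to0$, uniformly for bounded $z$.
\item There is a function $\tilde g$, not depending on $(\lam,\mu)$, such that $g/C\le\tilde g\le Cg$ and, uniformly on $L_n$ as $h,\ep\to0$,
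\begin{equation}\label{Rsharp}
R=\big(\ep c_1(\mu)\tilde g+\tfrac12\ep^2c_2(\mu)\big)(1+o(1)).
\end{equation}
\end{enumerate}
\end{Lem}

\begin{proof}
The integral over $z_i$ in \eqref{multi} is $H(x_i)=\int F_\mu(v-x_i)p_{h-s_i}(v,y)dv$, which is at most $C$ by \eqref{aronson}. The remaining factors form a probability density. Hence $p^{(i)}\le C$. Continuity in the parameters follows from dominated convergence and Scheff\'e's lemma.

Integrating over $x_1$ first and using \eqref{aronson}, we get $p^{(1)}=\int\mathcal K(\zeta)F_\mu(\zeta)d\zeta$, where $\mathcal K$ does not depend on $\mu$ and
\begin{equation}\label{kernel}
C^{-1}\phi_{h/C}(z-\zeta)\le\mathcal K(\zeta)\le C\phi_{Ch}(z-\zeta).
\end{equation}
Put $\tilde g=\int\mathcal K(\zeta)(|\zeta|\wedge1)^\gam d\zeta$. Since $(|\zeta|\wedge1)^\gam\le g\,(1+|\zeta-z|/\sqrt h)^\gam$, both $\tilde g$ and $p^{(1)}$ are at most $Cg$. There is a ball of radius $\sqrt h$, centered at distance $2\sqrt h$ from $z$, on which $|\zeta|\ge|z|+\sqrt h$. Integrating over it gives $\tilde g\ge g/C$ and $p^{(1)}\ge e^{-V}g$. In the same way as \eqref{kernel}, we have $p^{(2)}\ge C^{-1}\phi_{h/C}*F_\mu*F_\mu(z)$. The set $\{\zeta:1\le|\zeta|\le3,\ |v-\zeta|\ge1\}$ has volume bounded below uniformly in $v$. Hence $F_\mu*F_\mu\ge e^{-V}$, and so $p^{(2)}\ge e^{-V}$. This proves (1).

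By \eqref{parametrix} and the Lipschitz continuity of $S$, $\int p_t(v,y)dv=1+O(\sqrt t)$. The functions $F_\mu$ are uniformly bounded and equicontinuous on bounded sets. Thus $H(x_i)-F_\mu(y-x_i)\to0$ uniformly for bounded $y-x_i$. Under the remaining probability density, $x_1-x$ and $x_2-x-z_1$ are $O(\sqrt h)$ in $L^1$, and $z_1$ has density $F_\mu$ when $i=2$. The family $\{F_\mu\}$ is compact in $L^1$ by Scheff\'e's lemma, and hence tight. This gives (2). It also shows that $F_\mu*F_\mu(z)$ is continuous in $(\mu,z)$.

Let $z\in L_n$. The region $|\zeta|>2h^\rho$ contributes $O(h^\infty)$ to $p^{(1)}$ and to $\tilde g$, while $\tilde g\ge h^{\gam/2}/C$. Therefore $p^{(1)}=c_1(\mu)\tilde g(1+o(1))$. By (2), $p^{(2)}=c_2(\mu)(1+o(1))$. The terms with $i\ge3$ in \eqref{series} sum to $O(\ep^3)$, and (3) follows.
\end{proof}

\subsection{Reduction to nonrandom sequences}

Both $l_n/n$ and $\EL/n$ have the form
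\[
M_n(\vt)=\PP_n[\log q_h(x,x+z;\vt)]
\]
for a probability measure $\PP_n$ on pairs $(x,z)$. For $l_n$ it is the empirical measure $\hat\PP_n$ of the pairs $(X_{t_{k-1}},\D_kX)$, and for $\EL$ it is $E\hat\PP_n$. We isolate the properties of these measures that we need.

\begin{Def}
Fix a realization of $(\Pi,\nu)$, and hence of $Y^1$, $\sig_*$ and $r$. A sequence of probability measures $\PP_n$ is \emph{regular} if $\PP_n=\PP_n^c+\PP_n^d$ for nonnegative measures with the following properties.
\begin{itemize}
\item[(R1)] $\PP_n^c$ is carried by $\{z\in L_n\}$, $\sup_n\PP_n^c[|u|^m]<\infty$ for all $m\ge1$, and $-\PP_n^c[Q_\sig+\frac12\log\det S(x,\sig)]\to Y^1(\sig)$ uniformly in $\sig$.
\item[(R2)] $h^{-1}\PP_n^d[f(z)]\to\nu[f]$ for every continuous $f$ of polynomial growth.
\item[(R3)] $\sup_n\PP_n^c[\exp(Q_{\sig_*}/s)]<\infty$ for every $s>r$.
\item[(R4)] If $0<s<r$ and $0<v<\beta$, then $\PP_n^c(Q_{\sig_*}\ge sv\ell)\ge h^v$ for large $n$.
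\end{itemize}
\end{Def}

Since $\nu(\{0\})=0$, (R2) implies that $\PP_n^d(z\in L_n)=o(h)$.

\begin{Lem}\label{regular}
Every subsequence has a further subsequence along which $\hat\PP_n$ is almost surely regular. In case (E), $E\hat\PP_n$ is regular. If $\nu_0=0$ and $n\le h^{-C}$, then $P(\hat\PP_n^d=0)\to1$.
\end{Lem}

\begin{proof}
Put $\xi_k=\D_kw/\sqrt h$ and $u_k=\D_kX/\sqrt h$. Call $k$ \emph{good} if
\[
\D_kN=0,\qquad|u_k-B_{t_{k-1}}\xi_k|\le h^{\delta/2},\qquad\D_kX\in L_n,
\]
and \emph{bad} otherwise. Let $\hat\PP_n^c$ and $\hat\PP_n^d$ be the parts of $\hat\PP_n$ coming from good and bad indices. On $\{\D_kN=0\}$,
\[
\D_kX-B_{t_{k-1}}\D_kw=\int_{t_{k-1}}^{t_k}A_tdt+\int_{t_{k-1}}^{t_k}(B_t-B_{t_{k-1}})1_{\{N_t=N_{t_{k-1}}\}}dw_t .
\]
In every $L^m$, the right side is $O(h^{1/2+\delta})$ and $\D_kX^c$ is $O(\sqrt h)$. Hence
\begin{equation}\label{bad}
\sup_kP(\D_kN=0,\ k\text{ is bad})=O(h^\infty),
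\end{equation}
which proves the last assertion.

We now establish countably many limits in $L^1$ and deduce (R1)--(R4) from them. These limits hold simultaneously almost surely along a further subsequence, and they hold for the expectations. This proves the first two assertions.

By Assumption \ref{data}, $(X,B)$ is continuous in probability, uniformly in time. With Assumption \ref{sampling}, this gives
\begin{equation}\label{riemann}
\frac1n\sum_{k=1}^n\chi(X_{t_{k-1}},B_{t_{k-1}})\to\Pi[\chi]\quad\text{in }L^1
\end{equation}
for bounded Lipschitz $\chi$. By truncation and the moment bounds, \eqref{riemann} extends to functions with $|\chi|\le C(1+\|B\|)^C$ that are Lipschitz on each set $\{\|B\|\le K\}$.

\emph{(R1).} Let $f(x,u)$ be $|u|^{2m}$ with $m\in\mathbb N$, or $Q_\sig+\frac12\log\det S(x,\sig)$ with $\sig$ in a countable dense set. We have $P(k\text{ is bad})=O(h)$. So $\hat\PP_n^c[f]$ differs from $n^{-1}\sum_kf(X_{t_{k-1}},B_{t_{k-1}}\xi_k)$ by $o(1)$ in $L^1$. Replacing each summand by its conditional mean given $\mathcal F_{t_{k-1}}$ costs $O(n^{-1/2})$ in $L^2$. Now apply \eqref{riemann}. Uniformity in $\sig$ follows because $f$ has Lipschitz constant $C(1+|u|^2)$ in $\sig$.

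\emph{(R2).} Let $f$ be $|z|^{2m}$, or a member of a countable class of bounded Lipschitz functions that determines weak convergence of finite measures. Then
\[
E\Big|f(\D_kX)1_{\{k\text{ is bad}\}}-\sum_{t\in(t_{k-1},t_k]:\,\D N_t=1}f(\D J_t)\Big|=O(h^{5/4}).
\]
Indeed, by \eqref{bad} and H\"older's inequality, the events $\D_kN=0$, $\D_kN=1$ and $\D_kN\ge2$ contribute $O(h^\infty)$, $O(h^{1/2}h^{3/4})$ and $O(h^{3/2})$. Summing over $k$ and dividing by $T$ gives $h^{-1}\hat\PP_n^d[f]\to\nu[f]$ in $L^1$. In case (E) this uses the law of large numbers for $J$.

\emph{(R3).} In both cases $(X_{t_{k-1}},B_{t_{k-1}})\in\supp\Pi$; in case (F) this follows from right continuity. For good $k$ we thus have $\sqrt{2Q_{\sig_*}}\le\sqrt r|\xi_k|+C$. For a rational $c\in(r/s,1)$, this gives $e^{Q_{\sig_*}/s}\le C'e^{c|\xi_k|^2/2}$, with $C'$ independent of $k$ and $n$. Finally, $n^{-1}\sum_ke^{c|\xi_k|^2/2}\to(1-c)^{-d/2}$ in $L^1$.

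\emph{(R4).} Let $\mathcal U$ be an open ball in $(x,B)$-space with rational center and radius, and let $\chi=\operatorname{dist}(\cdot,\mathcal U^c)\wedge1$. Let $\mathbf e\in\mathbb Q^d$ satisfy $|\mathbf e|^2<\beta$. The event $O_k=\{|\xi_k-\sqrt{2\ell}\,\mathbf e|\le1\}$ has probability $\pi_n=h^{|\mathbf e|^2+o(1)}$, and $n\pi_n\to\infty$. We claim that
\begin{equation}\label{count}
\frac1{n\pi_n}\sum_{k\text{ good}}\chi(X_{t_{k-1}},B_{t_{k-1}})1_{O_k}\to\Pi[\chi]\quad\text{in }L^1 .
\end{equation}
By \eqref{bad}, we may replace ``$k$ good'' by ``$\D_kN=0$''. The conditional probability of $O_k\cap\{\D_kN=0\}$ given $\mathcal F_{t_{k-1}}$ is $\pi_ne^{-\lam_0h}$. The martingale part has variance at most $1/(n\pi_n)$, so \eqref{count} follows from \eqref{riemann}.

Let $s$ and $v$ be as in (R4). By \eqref{defr} and continuity, we can choose $\mathbf e$ and a ball $\mathcal U$ meeting $\supp\Pi$ such that
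\[
|\mathbf e|^2<v,\qquad\inf_{(x,B)\in\mathcal U}|b^{-1}(x,\sig_*)B\mathbf e|^2>sv .
\]
Every index contributing to \eqref{count} has $u_k=\sqrt{2\ell}B_{t_{k-1}}\mathbf e+O(1)$, and hence $Q_{\sig_*}\ge sv\ell$ for large $n$. Since $\Pi[\chi]>0$ and $\pi_n/h^v\to\infty$, (R4) follows.
\end{proof}

By the subsequence criterion for convergence in probability, it suffices to prove our limits for a fixed regular sequence $\PP_n$. We use this reduction without further comment.

\subsection{Proof of Proposition \ref{qmle}}

The measure $\PP_n^d$ contributes $O(h\cdot h^{2\rho-1})$ to $\HH_{1,n}/n$. Under $\PP_n^c$, the drift contributes $O(\sqrt h)$. By (R1), $\HH_{1,n}/n\to Y^1$ uniformly, and so $\tilde\sig_n\to\sig_*$. Next, $\tilde\lam_n=h^{-1}\PP_n^d(z\notin L_n)\to\lam_*$. Finally, $\tilde\mu_n$ maximizes $h^{-1}\PP_n^d[1_{L_n^c}\log F_\mu]$. By (R2) and Assumption \ref{jump}, this function converges uniformly to $Y^2$. \qed

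\subsection{Proof of Theorem \ref{phase}}\label{pfphase}

Put $R^\circ=hg+h^2$. By \eqref{series},
\begin{equation}\label{decomp}
M_n(\vt)=M_n^\circ(\al)+\Psi_n(\vt)+h\Lambda_n(\vt),
\end{equation}
where $M_n^\circ(\al)=\PP_n^c[\log p]+\PP_n^d[\log(p+R^\circ)]$ does not depend on $(\lam,\mu)$, and
\[
\Psi_n=\PP_n^c\Big[\log\Big(1+\frac Rp\Big)\Big]\ge0,\qquad
\Lambda_n=\frac1h\PP_n^d\Big[\log\frac{p+R}{p+R^\circ}\Big]-\lam .
\]
The term $\Lambda_n$ accounts for the true jumps, and $\Psi_n$ for the phantom jumps.

\begin{Lem}\label{truejumps}
Let $\Lambda(\lam,\mu)=\lam_*\log\lam-\lam+Y^2(\mu)$, with $0\log0=0$. The following hold uniformly in $\al$.
\begin{enumerate}
\item $\Lambda_n\le C+C\log(1+\lam)-\lam$ for all $\lam\le1/h$ and all $\mu$.
\item If $(\lam_n,\mu_n)\to(\lam,\mu)$, then $\Lambda_n(\al,\lam_n,\mu_n)\to\Lambda(\lam,\mu)$ when $0<\lam<\infty$. When $\lam=0$, the upper limit is at most $\Lambda(0,\mu)$.
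\end{enumerate}
\end{Lem}

\begin{proof}
The integrand in $\Lambda_n$ lies between $0$ and $\log(R/R^\circ)$. By \eqref{Rbound},
\[
e^{-V}(\lam\wedge\lam^2)\le R/R^\circ\le C(\lam\vee\lam^2).
\]
This gives (1), and it bounds the absolute value of the integrand by $V$ when $\lam_n\to\lam>0$. On each annulus $1/K\le|z|\le K$ we have, uniformly, $p/h\to0$, $R/h\to\lam F_\mu(z)$ and $R^\circ/h\to(|z|\wedge1)^\gam$. So the integrand converges there to $\log(\lam G_\mu(z))$. By (R2), the upper limit of the contribution from outside the annulus vanishes as $K\to\infty$. The case $\lam=0$ follows because $\Lambda_n+\lam$ is nondecreasing in $\lam$.
\end{proof}

\begin{Lem}\label{phantom}
Evaluate all quantities at a sequence $\al_n$ with $\sig_n\to\sig_*$. The following hold for large $n$, uniformly in $\mu$.
\begin{enumerate}
\item $\Psi_n\le C$ for $\ep\le1$. If $s>r\vee1$ and $K>0$, then $\Psi_n\le C(h^{\psi(\tau)/s}+h^K)$ at $\ep=h^\tau$, uniformly in $\tau\ge0$.
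\item If $0<\tau_0<\kappa$, there is $c>0$ such that $\Psi_n\le Ch^c(\ep\vee h^{\tau_0})$ for all $\ep\le1$.
\item If $0\le\tau_n\to\tau$ and $\psi(\tau)/r<v<\beta$, then $\PP_n^c(R\ge p)\ge h^v$ at $\ep=h^{\tau_n}$.
\item If $\kappa<\tau<\beta$ and $\ep\le h^\tau/4$, then replacing $\ep$ by $h^\tau$ increases $M_n$ by at least $h^\tau$.
\end{enumerate}
\end{Lem}

\begin{proof}
Write $Q=Q_{\sig_n}$. Since $Q/Q_{\sig_*}\to1$ uniformly, (R3) and (R4) hold for $Q$ and large $n$. Also $|u|^2/C\le Q\le C|u|^2$. By \eqref{Rbound}, on $L_n$ and at $\ep=h^\tau$,
\begin{equation}\label{Rpsi}
C^{-1}h^{\psi(\tau)}\le h^{d/2}R\le Ch^{\psi(\tau)}(1+|u|)^\gam .
\end{equation}

(1) By \eqref{aronson}, $\log(1+R/p)\le C(1+Q)$, and so $\Psi_n\le C$. By the same bound and (R3), the region $Q>K'\ell$ contributes $O(h^K)$ if $K'$ is large. On $Q\le K'\ell$, Lemma \ref{local} gives $R/p\le Ch^{\psi(\tau)}(1+|u|)^\gam e^Q$. Now use $\log(1+y)\le sy^{1/s}$, and apply (R3) with an exponent in $(r,s)$ to absorb the polynomial factor.

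(2) Choose $s$ with $r\vee1<s<\psi(\tau_0)/\tau_0$. The concave function $\psi(\tau)/s-\tau$ is positive at $0$ and at $\tau_0$, so it is at least some $c>0$ on $[0,\tau_0]$. Thus (1) gives the claim for $\ep\ge h^{\tau_0}$. For smaller $\ep$, use that $\Psi_n$ increases with $\ep$.

(3) Choose $s<r$ with $sv>\psi(\tau)$. On $\{Q\ge sv\ell\}$ we have $h^{d/2}p\le Ch^{sv}$. This follows from \eqref{aronson} where $Q>K'\ell$ with $K'$ large, and from Lemma \ref{local} elsewhere. By \eqref{Rpsi}, $R\ge p$ on the part of this set in $L_n$, and (R4) applies.

(4) Let $R'$ be the new value of $R$. By \eqref{series}, $R'\ge4R$. Hence $\log\{(p+R')/(p+R)\}$ is nonnegative everywhere, and it is at least $\log(8/5)$ where $R'\ge p$. Since $\tau>\kappa$, we can choose $v\in(\psi(\tau)/r,\tau)$. By (3), the increase is at least $h^v\log(8/5)-h^\tau$, which exceeds $h^\tau$ for large $n$.
\end{proof}

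Now let $\vt_n$ satisfy $M_n(\vt_n)\ge\sup M_n-o(h)$, and put $\ep_n=\lam_nh$. All assertions of the theorem follow from the four steps below.

\emph{Step 1: $\ep_n\to0$ and $\sig_n\to\sig_*$.}
Use Lemma \ref{local} on $|u|^2\le\ell$, and \eqref{aronson} with the moment bounds of (R1) elsewhere. This gives, uniformly in $\al$,
\begin{equation}\label{bulk}
\PP_n^c\big[\log\big((2\pi h)^{d/2}p\big)\big]\to Y^1(\sig).
\end{equation}
Lemma \ref{jumps} gives $q_h\le e^{-\ep}p+C$ for every $\ep\ge0$. Hence
\[
\log(q_h/p)\le-(\ep\wedge1)+\log\big(1+Ch^{d/2}e^{C|u|^2}\big).
\]
The $\PP_n^c$-integral of the last term tends to zero, as is seen by splitting at $|u|^2=\sqrt\ell$. Moreover $h^{d/2}q_h\le C$, and $\PP_n^d$ has mass $O(h)$. Therefore, uniformly in $\vt$,
\[
M_n(\vt)+\tfrac d2\log(2\pi h)\le Y^1(\sig)-(\ep\wedge1)+o(1).
\]
At $\lam=1$ the left side is at least $Y^1(\sig)-o(1)$, because $q_h\ge e^{-h}p$ and $q_h\ge h^2e^{-V}$. The claim follows from Assumption \ref{ident} and compactness. For large $n$ the supremum may thus be restricted to the compact set $\{\ep\le1\}$, which proves that $\hat\vt_n$ exists.

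In the remaining steps we keep $\al=\al_n$, so that $M_n^\circ$ cancels in every comparison.

\emph{Step 2: the case $r<r_c$.}
Here $\kappa>1$. Lemma \ref{phantom}(2) with $\tau_0=1$ gives $\Psi_n/h=o(1+\lam)$, uniformly for $\lam\le1/h$. Comparison with any fixed $(\lam,\mu)$ with $\lam>0$ yields
\[
\Lambda_n(\vt_n)+o(1+\lam_n)\ge\Lambda(\lam,\mu).
\]
By Lemma \ref{truejumps}, $\lam_n$ is bounded and every limit point of $(\lam_n,\mu_n)$ maximizes $\Lambda$. This is assertion (1).

\emph{Step 3: the intensity for $r>r_c$.}
Here $\kappa<1\le\beta$. For each $\tau\in(\kappa,1)$, Lemma \ref{phantom}(4) shows that $\ep_n>h^\tau/4$ for large $n$. If $\kappa=0$, this and Step 1 give $\ep_n=h^{o(1)}$. Otherwise let $0<\tau_0<\kappa$, and suppose that $\ep_n\ge h^{\tau_0}$ along a subsequence. Lemmas \ref{truejumps}(1) and \ref{phantom}(2) give
\[
\Psi_n(\vt_n)+h\Lambda_n(\vt_n)\le o(\ep_n)+Ch\ell-\ep_n\le-h^{\tau_0}/2 .
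\]
At $\lam=1$ the same sum is at least $-Ch$, which is a contradiction. Hence $\ep_n=h^{\kappa+o(1)}$.

\emph{Step 4: the jump density for $r>r_c$.}
Let $j\in\{1,2\}$ be the index in the statement, and let $\mu^+$ maximize $c_j$. Suppose that $c_j(\mu^+)\ge(1+2\eta)c_j(\mu_n)$ along a subsequence, for some $\eta>0$. Let $R$ and $R^+$ correspond to $(\ep_n,\mu_n)$ and $(\ep_n,\mu^+)$.

For $\gam>0$ we have $\psi(\gam/2)/(\gam/2)=2+d/\gam$. So if $j=1$, then $\gam=0$ or $\kappa>\gam/2$. In both cases $\ep_n=o(g)$, and \eqref{Rsharp} gives $R^+\ge(1+\eta)R$ on $L_n'=L_n$. If $j=2$, then $\kappa<\gam/2$. Choose $\rho'\in[\rho,1/2)$ with $\gam\rho'>\kappa$. On $L_n'=\{|z|\le h^{\rho'}\}$ we have $g=o(\ep_n)$, and \eqref{Rsharp} gives the same inequality.

By (R1), $\PP_n^c(z\notin L_n')=O(h)$. By \eqref{Rbound}, $|\log(R^+/R)|\le V$ everywhere. Apply Lemma \ref{phantom}(3) with $\tau=\kappa$ and $v\in(\kappa,1)$. Replacing $\mu_n$ by $\mu^+$ increases $M_n$ by
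\[
\PP_n\Big[\log\frac{p+R^+}{p+R}\Big]\ge\log(1+\eta/2)\,\PP_n^c(R\ge p)-Ch\ge\log(1+\eta/2)\,h^v-Ch .
\]
This contradicts the choice of $\vt_n$ and completes the proof. \qed

\medskip
To verify Remark \ref{noroot}, differentiate \eqref{series}:
\begin{equation}\label{score}
\lam\partial_\lam M_n=\PP_n[W]-\ep,\qquad W=\frac{\ep\partial_\ep R}{p+R}\ge\frac R{p+R}.
\end{equation}
By Lemma \ref{phantom}(3) with $\tau=1$ and $v\in(r_c/r,1)$, we get $\lam_n\partial_\lam M_n(\vt_n)\ge h^v/2-Ch$.

\subsection{Proof of Theorem \ref{pic}}

Assertion (1) follows from the proof of Proposition \ref{qmle}, which also shows that the two estimators of $\mu$ converge to $\mu_1$ and $\mu_2$. Apply \eqref{decomp} and Lemma \ref{truejumps}(2) to $\PP_n=E\hat\PP_n$, along the realized values of the estimators. If $R_i$ is the value of $R$ for candidate $i$, we get
\begin{equation}\label{ELdiff}
\frac{\EL_1-\EL_2}T=D+\frac1h(E\hat\PP_n^c)\Big[\log\frac{p+R_1}{p+R_2}\Big]+o_p(1).
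\end{equation}
Put $p'=\phi(z;hS(x,\tilde\sig_n))$, and let $R_i'$ be the value of $\tilde\lam_nhF_{\tilde\mu_n}(0)$ for candidate $i$. The function $\log\{(p'+R_1')/(p'+R_2')\}$ is bounded, and $\hat\PP_n^d(z\in L_n)=o_p(h)$. Hence
\begin{equation}\label{PICdiff}
\frac{\PIC_2^+-\PIC_1^+}{2T}=D+\frac1h\hat\PP_n^c\Big[\log\frac{p'+R_1'}{p'+R_2'}\Big]+o_p(1).
\end{equation}
Parts (1)--(3) of Lemma \ref{phantom} use only \eqref{aronson}, Lemma \ref{local} and \eqref{Rpsi}, so they also hold for $(p',R_i')$. We may therefore treat \eqref{ELdiff} and \eqref{PICdiff} together.

If $r<r_c$, the integral is a difference of two values of $\Psi_n$, each of which is $o(h)$ by Lemma \ref{phantom}(2). This proves (2).

In case (3), \eqref{Rsharp} gives $R_1\ge(1+\eta)R_2$ on $L_n$ for some $\eta>0$. The integrand is then nonnegative, and it is at least $\log(1+\eta/2)$ where $R_2\ge p$. By Lemma \ref{phantom}(3), the integral is at least $h^v\log(1+\eta/2)$ for every $v\in(r_c/r,1)$. By Lemma \ref{phantom}(1), it is at most $h^{r_c/r+o(1)}$. This proves (3).

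For (4), put $\omega=r_c/r\in(0,1)$ and $v_i=\lam_0F_{\mu_i}(0)$. Define
\[
Z_k(\sig)=\log\frac{\phi(B_{t_{k-1}}\D_kw;hS(X_{t_{k-1}},\sig))+hv_1}{\phi(B_{t_{k-1}}\D_kw;hS(X_{t_{k-1}},\sig))+hv_2}\in[0,C],
\qquad\bar Z(\sig)=\frac1n\sum_{k=1}^nZ_k(\sig),
\]
and $m_n(\sig)=E\bar Z(\sig)$. Take an $\ell^{-2}$-net of $\Theta_\sig$ with $O(\ell^C)$ points, and let $\sig'$ be a net point nearest to $\tilde\sig_n$.

Since $r<\infty$, the matrices $B_{t_{k-1}}$ are uniformly bounded. With probability $1-O(h)$, the index $k$ is good and $|\xi_k|^2\le3\ell$. For such $k$, Lemma \ref{local} shows that $p$, $p'$ and the normal density in $Z_k(\sig')$ agree up to factors $1+o(1)$. By Lemma \ref{jumps}(2), $R_i$ and $R_i'$ equal $hv_i(1+o_p(1))$. Because $v_1>v_2$, these changes multiply $\log\{1+(R_1-R_2)/(p+R_2)\}$ by $1+o_p(1)$. So \eqref{ELdiff} and \eqref{PICdiff} become
\[
\frac{\EL_1-\EL_2}n=(1+o_p(1))m_n(\sig')+O_p(h),\qquad
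\frac{\PIC_2^+-\PIC_1^+}{2n}=(1+o_p(1))\bar Z(\sig')+O_p(h).
\]
Fix a small $\eta\in(0,1-\omega)$. By (3), $m_n(\sig')\ge h^{\omega+\eta}$ with probability tending to one. It remains to show that $\bar Z(\sig')/m_n(\sig')\cip1$.

Use $\log(1+y)\le sy^{1/s}$ with $s>r$ close to $r$. For $\sig$ in a fixed small neighborhood of $\sig_*$, this gives $E[Z_k(\sig)\mid\mathcal F_{t_{k-1}}]\le Ch^{\omega-\eta}$. This conditional mean is a function of $(X_{t_{k-1}},B_{t_{k-1}})$. Split $\bar Z$ into its martingale part and the average of the conditional means, and apply the covariance inequality for strong mixing to the latter. We obtain
\[
\operatorname{Var}\bar Z(\sig)\le Cm_n(\sig)/n+Ch^{2\omega-2\eta}/T .
\]
At net points in this neighborhood with $m_n(\sig)\ge h^{\omega+\eta}$, the variance of $\bar Z(\sig)/m_n(\sig)$ is thus at most $Ch^{-4\eta}/T$. Since $\beta>1$, this is bounded by a positive power of $h$ when $\eta$ is small. Chebyshev's inequality and a union bound over the net finish the proof. \qed

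\subsection{Proof of Theorem \ref{false}}

By Lemma \ref{regular} we may assume that $\PP_n^d=0$. Then $M_n(\vt)-M_n(\al,0,\mu)=\Psi_n(\vt)-\ep$. With $\ep_n=\hat\lam_nh$, Lemma \ref{phantom}(2) gives, for every $\tau_0\in(0,\kappa)$,
\[
0\le\LR_n/n\le\Psi_n(\hat\vt_n)-\ep_n\le Ch^c(\ep_n\vee h^{\tau_0})-\ep_n .
\]
For large $n$ this forces
\begin{equation}\label{upper}
\ep_n\le h^{\tau_0},\qquad\LR_n\le nh^{\tau_0}.
\end{equation}
If $r<r_\beta$, then $\kappa>\beta$. Taking $\tau_0\in(\beta,\kappa)$ gives $\LR_n\to0$.

If $r>r_\beta$, then $\kappa<\beta$. Let $\tau\in(\kappa,\beta)$. Lemma \ref{phantom}(4) gives $\ep_n>h^\tau/4$. By \eqref{bulk}, the $\sig$-component of a maximizer under $\lam=0$ also tends to $\sig_*$. Applying Lemma \ref{phantom}(4) at that maximizer gives $\LR_n\ge nh^\tau$. The matching upper bounds are \eqref{upper} if $\kappa>0$. If $\kappa=0$, they are $\ep_n\le1$ and $\Psi_n\le C$. Finally, $nh^{\kappa+o(1)}=n^{1-\kappa/\beta+o(1)}$. \qed

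\subsection{Proof of Theorem \ref{rate}}

By Theorem \ref{phase}, $\hat\lam_n\cip\lam_0$ and $\hat\mu_n\cip\mu_*$. We work on the event that $\lam_0/2\le\hat\lam_n\le2\lam_0$ and that $\hat\mu_n$ is close to $\mu_*$. By \eqref{score},
\[
T\hat\lam_n=\sum_{k=1}^nW_k,
\]
where $W_k$ is $W$ evaluated at $(X_{t_{k-1}},\D_kX)$ and $\hat\vt_n$. Write $\ep\partial_\ep R=R+\bar R$, so that $0\le\bar R\le Ch^2$. By \eqref{series}, $\log R$ is convex in $\log\ep$. Together with \eqref{Rbound}, this gives
\begin{equation}\label{convex}
W\le1+\bar R/R=\ep\partial_\ep\log R\le\log\{R(e\ep)/R(\ep)\}\le V .
\end{equation}

\emph{Good indices.} On $L_n$ we have $\frac121_{\{R\ge p\}}\le W\le CR/(p+R)\le C\log(1+R/p)$. Put $\varpi=r_c/r-1\in(0,d/2)$. By Lemma \ref{phantom}(1) and (3),
\begin{equation}\label{goodsum}
0\le\frac1T\sum_{k\text{ good}}W_k\le h^{\varpi+o_p(1)},\qquad
\text{and}\quad\frac1T\sum_{k\text{ good}}W_k=h^{\varpi+o_p(1)}\ \text{ if }r_c/r<\beta .
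\end{equation}

\emph{Bad indices.} Fix $\rho'\in(0,1/2)$ and $s\in(0,1)$. Let $\underline F$ be the function in \eqref{tail} for some exponent in $(s,1)$. Choose $c>0$ so small that $V\le Ch^{\rho'-1/2}$ for $|z|\le2h^{-c}$, and put
\[
E_k=\big\{\D_kN=1,\ |\D_kX^c|\le h^{\rho'},\ 2h^{\rho'}\le|\D_kJ|\le h^{-c}\big\}.
\]
On $E_k$ we have $p\le Ch^{-d/2}\exp(-h^{2\rho'-1}/C)$ and $R\ge he^{-V}$, so $p/R=O(h^\infty)$. By \eqref{kernel}, we also have $p^{(1)}\ge\underline F(\D_kJ)/C$. Hence, by \eqref{convex},
\[
|W_k-1|\le\frac{p+\bar R}R\le O(h^\infty)+V(\D_kJ)^{1-s}\Big(\frac{Ch}{\underline F(\D_kJ)}\Big)^s .
\]
The right side does not involve the estimator. By \eqref{tail} and H\"older's inequality, its integral over $E_k$ is $O(h^{1+s})$.

Off $E_k$ we use $|W_k-\D_kN|\le V(\D_kX)+\D_kN$, where the right side has bounded moments of every order. By \eqref{bad}, the moment bounds and the boundedness of the density of $\nu_0$,
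\[
P(k\text{ is bad},\ E_k^c)\le C(h^2+h^{1+\rho'd}).
\]
Apply H\"older's inequality again, and take $\rho'$ near $1/2$ and $s$ near $1$. For every $\eta>0$ we obtain
\begin{equation}\label{badsum}
\frac1T\sum_{k\text{ bad}}W_k=\frac{N_T}T+O_p\big(h^{\min(d/2,1)-\eta}\big).
\end{equation}

\emph{Conclusion.} We have $\sqrt T(N_T/T-\lam_0)\cil N(0,\lam_0)$ and $T^{-1/2}=h^{(\beta-1)/2+o(1)}$, where $(\beta-1)/2<1$. In case (1), $(\beta-1)/2<\varpi<d/2$. Both the sum in \eqref{goodsum} and the error in \eqref{badsum} are then $o_p(T^{-1/2})$. In case (2), $\varpi<(\beta-1)/2$. Then $r_c/r<\beta$ and $\varpi<\min(d/2,1)$, so the sum in \eqref{goodsum} dominates both $N_T/T-\lam_0$ and the error in \eqref{badsum}. \qed

\end{document}
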